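# A Critical Dimension for Local Tangent Space Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local tangent space alignment (LTSA) is generally expected to recover the parameters of noiseless, isometrically embedded data. The local conditions under which it has been analyzed also hold when the parameters lie on a set of fractional dimension, and we ask whether the expectation is correct there. We show that bending the data in every direction changes the alignment matrix, up to constant factors, by a small multiple of the graph Laplacian. On sets with a scaling property, the unperturbed alignment matrix has a spectral gap of order $\tau^\beta$, where $\tau$ is the neighborhood size, and LTSA is consistent for every embedding if and only if $\beta<6$. We compute $\beta$ for fractal trees and for the Sierpiński gasket. In particular, LTSA recovers regular fractal arcs of dimension below 2. Above dimension 2, curvature makes it return, asymptotically, a curve of bounded length.

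*Key words:* manifold learning, local tangent space alignment (LTSA), alignment matrix, spectral gap, fractals

## 1 Introduction

LTSA (Zhang and Zha, 2004) estimates parameters $x_i\in\mathbb R^d$ from observations $y_i=f(x_i)\in\mathbb R^D$, $i=1,\dots,n$, where $f$ is an unknown isometric embedding. It computes principal components in small neighborhoods and reconciles them by solving an eigenvalue problem. Huo and Smith (2006) bounded its error under two kinds of hypotheses:

1. Local conditions: the neighborhoods have size at most $\tau$, they extend a distance of order $\tau$ in each of the $d$ directions, and no point belongs to too many of them.
2. A global condition: the spectral gap $\ell_{\min}$ of the unperturbed alignment matrix tends to zero slowly enough.

They connect the first kind with the Hausdorff dimension of the underlying set. They leave the rate of $\ell_{\min}$ open and attribute it to topology.

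The local conditions do not force the parameters to fill an open subset of $\mathbb R^d$. They hold on the Koch curve, on the Sierpiński gasket, and on many other sets of fractional dimension. The neighborhoods of such a set overlap well, and LTSA is exact on it when $f$ is affine. We ask whether LTSA remains consistent when $f$ is curved.

Our main result (Theorem 3.4) shows that one ratio decides this. Let $\kappa$ bound the second derivatives of $f$, and let $\mathcal R(X)$ and $\mathcal R(\tilde X)$ be the subspaces spanned by the true and the estimated coordinates. For parameter sets with a scaling property,
$$\|\sin(\mathcal R(\tilde X),\mathcal R(X))\|_2\le C\,\frac{\kappa^2\tau^3}{\sqrt{\ell_{\min}}}.$$
Conversely, if the ratio on the right exceeds a constant and $f$ bends every direction, then all principal angles between the two subspaces are bounded away from zero. Both alternatives occur:

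| Parameter set | Order of $\ell_{\min}$ | Consistent for every $f$ |
|---|---|---|
| Regular arc of dimension $\alpha$ | $\tau^{2+2\alpha}$ | if and only if $\alpha<2$ |
| Vicsek set in $\mathbb R^d$ | $\tau^{3+\log_3(2^d+1)}$ | if and only if $d\le4$ |
| Planar Sierpiński gasket | $\tau^{4.265\ldots}$ | yes |

This failure differs from two that have been reported.

- Goldberg et al. (2008) show that normalization can defeat spectral embeddings. For LTSA with shrinking neighborhoods they attribute failure to noise, and they expect convergence in its absence.
- Ting and Jordan (2020) observe numerically that noise makes LTSA behave like a Laplacian method.

Here there is no noise, the embedding is fixed and smooth, and the neighborhoods shrink to points.

Section 2 sets up the problem. Section 3 states the general results, and Section 4 computes the examples. Section 5 discusses open questions and earlier work, and Section 6 concludes. The proofs of the theorems are in the Appendix.

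## 2 Problem Statement and Illustration

We describe the model (Section 2.1), the parameter sets (Section 2.2), an example (Section 2.3), and the matrices to be compared (Section 2.4).

### 2.1 Model

Let $K\subset\mathbb R^d$ be compact with diameter 1. We observe $y_i=f(x_i)$, where $x_1,\dots,x_n\in K$.

**Condition 2.1 (Isometry)** *The mapping $f$ is injective and $C^2$ on a closed ball containing $K$. Its Jacobian $J_x$ and Hessian $H_x$ satisfy $J_x^TJ_x=I_d$ and $|H_x[v,v']|\le\kappa|v||v'|$, where $\kappa>0$.*

The next condition is used only for lower bounds.

**Condition 2.2 (Full Curvature)** *There is $\theta>0$ such that $|H_x[v,v]|\ge\theta\kappa|v|^2$ for all $x\in K$ and $v\in\mathbb R^d$.*

For instance, apply the helix
$$t\mapsto 2^{-1/2}\,(t,\ \nu^{-1}\cos\nu t,\ \nu^{-1}\sin\nu t)\tag{2.1}$$
to each coordinate. This gives a fully curved embedding in $\mathbb R^{3d}$, with $\kappa=\nu/\sqrt2$ and $\theta=d^{-1/2}$.

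### 2.2 Parameter Sets and Sampling Density

Let $B(x,r)$ denote a closed ball.

**Condition 2.3 (Regular Parameter Set)** *There are constants $\alpha,c,C>0$ and a measure $\mu$ on $K$ such that, for all $x,x'\in K$ and $0<r\le1$:*

*(i) $cr^\alpha\le\mu(B(x,r))\le Cr^\alpha$;*

*(ii) $x$ and $x'$ lie in a connected subset of $K$ of diameter at most $C|x-x'|$;*

*(iii) for every unit vector $v$, some $z\in K\cap B(x,r)$ satisfies $|v\cdot(z-x)|\ge cr$.*

Part (i) makes $\alpha$ the Hausdorff dimension of $K$. Part (iii) is the local tangent space condition of Huo and Smith, imposed at every scale. It follows from (i) when $\alpha>d-1$, because a slab of width $\epsilon r$ then meets $B(x,r)$ in measure $O(\epsilon^{\alpha-d+1}r^\alpha)$.

**Condition 2.4 (Even Sampling)** *The $x_i$ are at least $h/4$ apart, and every point of $K$ is within $h$ of one of them.*

Conditions 2.1, 2.3 and 2.4 are assumed throughout. Let $P_i$ index the $k$ observations nearest to $y_i$, including $y_i$. We fix $k$, large enough in terms of $K$, and let $h\to0$. We write $i\sim j$ if $|x_i-x_j|\le3h$.

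The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $K$, on $k$, and on $\theta$ when Condition 2.2 is assumed. All statements hold once $h$ is below a threshold, which may depend on $f$.

**Lemma 2.5** *There is a constant multiple $\tau$ of $h$ such that $|x_j-x_i|\le\tau$ for $j\in P_i$. Each index belongs to a bounded number of the $P_i$. If $i\sim j$ and $q$ is a polynomial of degree at most 2, then*
$$|q(x_i)|+\tau|\nabla q(x_i)|+\tau^2\|\nabla^2q\|\lesssim\Big(\sum_{l\in P_i\cap P_j}q(x_l)^2\Big)^{1/2}.\tag{2.2}$$

The proof is in Appendix A.1. Thus all the local conditions of Huo and Smith hold.

### 2.3 An Illustrative Example

Let $K$ be an arc $z([0,1])$ with
$$|z(t)-z(t')|\asymp|t-t'|^{1/\alpha}.\tag{2.3}$$
The Koch curve is an example in the plane. Such arcs exist in $\mathbb R^d$ for every $1<\alpha<d$ (Assouad, 1983). They satisfy Condition 2.3 whenever $\alpha>d-1$, and we call them *regular arcs* whenever they satisfy it.

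Informally, the neighborhoods form a chain with $n\asymp\tau^{-\alpha}$ links. Curvature distorts each link by a relative amount $\kappa^2\tau^2$. The total, $\kappa^2\tau^{2-\alpha}$, tends to zero only for $\alpha<2$. One might hope that the distortions cancel along the chain. Corollary 4.2 shows that no arrangement of the sample rescues LTSA when $\alpha>2$.

### 2.4 LTSA and Three Quadratic Forms

We identify a function with the vector of its values at the sample, and write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$. Let $T_i\subset\mathbb R^D$ be spanned by the $d$ leading principal directions of $\{y_j:j\in P_i\}$. For $u\in\mathbb R^n$, consider the Euclidean distances from $(u_j)_{j\in P_i}$ to three spaces:

- $e_{1,i}(u)$ is the distance to the constants;
- $e_{2,i}(u)$ is the distance to the affine functions of $x_j$;
- $\tilde e_i(u)$ is the distance to the functions $c+b\cdot y_j$ with $b\in T_i$.

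Define symmetric matrices $L$, $M$ and $\tilde M$ by
$$E_1(u)=u^TLu=\sum_ie_{1,i}^2,\qquad E_2(u)=u^TMu=\sum_ie_{2,i}^2,\qquad \tilde E(u)=u^T\tilde Mu=\sum_i\tilde e_i^{\,2}.$$
Here $L$ is a Laplacian of the neighborhood graph, and $M$ is the unperturbed alignment matrix. Let $\lambda_{\min}$ be the second smallest eigenvalue of $L$, and $\ell_{\min}$ the $(d+2)$nd smallest eigenvalue of $M$.

The output $\tilde X$ of LTSA consists of orthonormal eigenvectors of $\tilde M$, orthogonal to $\mathbf 1$, for its 2nd through $(d+1)$st smallest eigenvalues. Ties are broken arbitrarily. Let $X$ have the centered $x_i$ as its rows. LTSA is *consistent* if $\|\sin(\mathcal R(\tilde X),\mathcal R(X))\|_2$, the sine of the largest principal angle, tends to zero with $h$.

## 3 Perturbation Analysis

Section 3.1 determines $\tilde M$ up to constant factors. Section 3.2 draws the consequences for its lowest eigenvectors.

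### 3.1 Local Coordinates

**Theorem 3.1** *For every $u\in\mathbb R^n$,*
$$\big|\tilde E(u)^{1/2}-E_2(u)^{1/2}\big|\lesssim\kappa^2\tau^2E_1(u)^{1/2}.\tag{3.1}$$
*If $f$ is fully curved, then, as quadratic forms,*
$$\tilde M\asymp M+\kappa^4\tau^4L.\tag{3.2}$$

The proof is in Appendix A.2. The essential part is the lower bound in (3.2). It says that curvature penalizes the local slope of $u$, and that no adjustment of $u$ avoids the penalty.

### 3.2 Global Alignment

Our first global bound needs no further assumption on $K$.

**Theorem 3.2** *We have $\tau^2\lambda_{\min}\lesssim\ell_{\min}\lesssim\tau^4$, and*
$$\|\sin(\mathcal R(\tilde X),\mathcal R(X))\|_2\lesssim\frac{\kappa^2\tau^2}{\sqrt{\lambda_{\min}}}\lesssim\kappa^2\tau^{2-\alpha}.$$
*If any two points of $K$ are joined in $K$ by a curve of uniformly bounded length, the last bound improves to $\kappa^2\tau^{(3-\alpha)/2}$.*

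The proof is in Appendix A.3. Hence LTSA is consistent on every regular set of dimension below 2, and below 3 under the length assumption. Section 4 shows that neither number can be raised.

Condition 3.8 of Huo and Smith requires $\tau/\ell_{\min}\to0$. By Theorem 3.2, it holds on no regular set, not even a cube.

To locate the threshold exactly, we need $K$ to behave alike at all scales. For $m=1,2$ and $\tau\le r\le1$, put $n_r=(r/\tau)^\alpha$ and
$$E_m^r(u)=\frac1{n_r}\sum_i\ \min_{\deg q<m}\ \sum_{x_j\in B(x_i,r)}(u_j-q(x_j))^2.$$
This is the analogue of $E_m$ for neighborhoods of radius $r$. For $r>1$, set $E_m^r=E_m^1$.

**Condition 3.3 (Scaling)** *There are exponents $\beta_1=w$ and $\beta_2=\beta$ such that, for $m=1,2$ and $\tau\le r\le1$:*

*(a) $E_m^r(u)\lesssim(r/\tau)^{\beta_m}E_m(u)$ for every $u$.*

*(b) There are vectors $\chi_a$ with uniformly bounded entries and $\sum_a\chi_a=\mathbf 1$, such that*
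$$E_m(\chi_a)\lesssim(\tau/r)^{\beta_m}n_r .$$
*Each $\chi_a$ vanishes outside a ball $B(z_a,Cr)$ with $z_a\in K$, and any ball of radius $r$ contains a bounded number of the $z_a$.*

For $m=1$, these are versions of the Poincaré and cutoff inequalities that define the *walk dimension* $w$ in analysis on fractals (Barlow, 1998). The case $m=2$ is their counterpart for alignment.

**Theorem 3.4 (Main Theorem)** *Under Condition 3.3, we have $\lambda_{\min}\asymp\tau^w$, $\ell_{\min}\asymp\tau^\beta$ and $4\le\beta\le w+2$. Moreover:*

*(a) For every $f$,*
$$\|\sin(\mathcal R(\tilde X),\mathcal R(X))\|_2\lesssim\kappa^2\tau^{3-\beta/2}.$$

*(b) Let $f$ be fully curved, and suppose that*
$$\rho=(\tau^{\beta-6}/\kappa^4)^{1/(\beta-2)}$$
*is below a sufficiently small constant. Then every principal angle between $\mathcal R(\tilde X)$ and $\mathcal R(X)$ is $\gtrsim1$. The eigenvalues selected by LTSA are $\asymp\kappa^4\tau^6\rho^{w-2}$. For every unit vector $u\in\mathcal R(\tilde X)$, there is $u'$ with*
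$$\|u-u'\|\lesssim\rho^{w/2},\qquad E_1(u')\lesssim\lambda_{\min}.\tag{3.3}$$

*Consequently, LTSA is consistent for every $f$, in every ambient dimension, if and only if $\beta<6$. If $\beta>6$, it is inconsistent for every fully curved $f$.*

The proof is in Appendix A.4. Statement (3.3) describes the output above the threshold. It is concentrated on the lowest eigenvectors of $L$, as the output of Laplacian eigenmaps is.

## 4 Examples

### 4.1 Trees

We call a regular set a *tree of type $(\alpha,\gamma)$* if any two of its points $x,z$ are joined in it by exactly one arc $[x,z]$, and the $\gamma$-dimensional Hausdorff measure of that arc is $\asymp|x-z|^\gamma$.

**Theorem 4.1** *A tree of type $(\alpha,\gamma)$ satisfies Condition 3.3 with $w=\alpha+\gamma$ and $\beta=\alpha+\gamma+2$. Hence LTSA is consistent on it for every $f$ if and only if $\alpha+\gamma<4$.*

The proof is in Appendix A.5.

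**Corollary 4.2** *On a regular arc, $\ell_{\min}\asymp\tau^{2+2\alpha}$, and LTSA is consistent for every $f$ if and only if $\alpha<2$. If $\alpha>2$ and $f$ is fully curved, the rows of $\sqrt n\,\tilde X$ lie within root mean square distance $\lesssim\kappa^{-2}\tau^{\alpha-2}$ of the vertices of a polygonal line of length $\lesssim1$.*

*Proof.* By (2.3), $\gamma=\alpha$. Order the sample along the arc, so that consecutive points are within $O(h)$. Apply (3.3) to each column of $\tilde X$. We have $\rho^{w/2}=\kappa^{-2}\tau^{\alpha-2}$ and, by the path argument of Appendix A.1,
$$\sum_j(u'_{j+1}-u'_j)^2\lesssim E_1(u')\lesssim n^{-2}.$$
The Cauchy–Schwarz inequality gives $\sqrt n\sum_j|u'_{j+1}-u'_j|\lesssim1$. ∎

Failure therefore occurs already for $d=3$. Since all arcs are homeomorphic, topology alone does not determine the rate of $\ell_{\min}$.

The Vicsek set is obtained by dividing a cube into $3^d$ equal cubes, keeping the central one and the $2^d$ corner ones, and repeating. It is a tree of type $(\log_3(2^d+1),1)$. Condition 2.3(iii) holds because each ball contains a copy of the set of comparable size. The criterion becomes $2^d+1<27$, that is, $d\le4$.

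Keeping instead the central cube and its $2d$ face neighbors gives type $(\log_3(2d+1),1)$. For $d=13$, this is the critical case $\alpha=3$, $\beta=6$.

### 4.2 The Sierpiński Gasket

On trees, $\ell_{\min}\asymp\tau^2\lambda_{\min}$. Loops can raise $\ell_{\min}$ above this by a power of $\tau$.

**Theorem 4.3** *The planar Sierpiński gasket satisfies Condition 3.3 with $w=\log_25$ and*
$$\beta=2+\log_2(4+t)=4.265\ldots<w+2=4.321\ldots,$$
*where $t=0.8078\ldots$ is the root in $(0.80,0.81)$ of*
$$8t^6+809t^5+1717t^4-1206t^3-874t^2+529t-233.\tag{4.1}$$

The proof is in Appendix A.6.

## 5 Discussion

### 5.1 Open Questions

We have not shown that the rate in Theorem 3.4(a) is attained for $\beta<6$. The negative result requires full curvature, so it leaves out embeddings such as the Swiss roll. At $\beta=6$, it also requires $\kappa$ to be large.

Condition 3.3 has been verified here only for trees and for the gasket. We do not know $\beta$ for the Sierpiński carpet, although Theorem 3.2 gives consistency there.

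A Brownian trajectory has the critical dimension 2, but does not satisfy Condition 2.3. The behavior of LTSA on parameters generated by a diffusion remains open.

### 5.2 Relation with Existing Works

The closest results are the error bounds of Huo and Smith (2006) and Smith, Huo and Zha (2008), from which we take the subspace formulation and the quantity $\ell_{\min}$. Li, Li and Ye (2007) and Zha and Zhang (2009) study the null space and the gap of the alignment matrix through the overlaps of neighborhoods. Ting and Jordan (2018) identify limiting operators on smooth manifolds. To our knowledge, none of these gives a necessary condition for noiseless consistency in terms of the rate of $\ell_{\min}$, or treats fractional dimension.

Several ingredients are borrowed.

- Inequality (3.1) rests on the second-order agreement of tangent and isometric coordinates, also used by Donoho and Grimes (2003).
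- The polynomial inequality behind Lemma 2.5 is due to Jonsson and Wallin (1984).
- The relation $\beta=w+2$ for trees parallels the formula of Kantor and Webman (1984) for the bending stiffness of a tortuous chain.
- Appendix A.6 applies the renormalization method for Laplacians on the gasket (Kigami, 2001) to a second-order form.

## 6 Conclusion

Small, well-conditioned and well-overlapping neighborhoods do not guarantee that LTSA works, even without noise. Curvature adds a Laplacian term, which assigns an energy of order $\kappa^4\tau^6$ to the true coordinates. On sets with the scaling property, LTSA recovers these coordinates for every embedding exactly when $\ell_{\min}/\tau^6\to\infty$.

## A Proofs

### A.1 Proof of Lemma 2.5

By Conditions 2.3(i) and 2.4, a ball $B(x,r)$ with $x\in K$ and $2h\le r\le1$ contains $\asymp(r/h)^\alpha$ sample points.

**Polynomials.** Let $\deg q\le2$ and $B=B(x,r)$. We claim that $\sup_B|q|\lesssim\sup_{K\cap B}|q|$. Rescale so that $r=1$ and $\sup_B|q|=1$, and suppose $|q|\le\epsilon^2\le1/4$ on $K\cap B$. Taylor's formula and Condition 2.3(iii) at radius $\epsilon$ give $|\nabla q|\lesssim\epsilon$ on $K\cap B(x,1/2)$. Since $\nabla q$ is affine, the same condition gives $|\nabla q|\lesssim\epsilon$ on $B$. Hence $1\lesssim\epsilon$, which proves the claim.

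Apply the claim on $B(x,r/2)$. Then $|q|\gtrsim\sup_B|q|$ on some ball of radius $\asymp r$ that lies in $B$ and is centered in $K$. Therefore, for some $\Lambda=\Lambda(K)$,
$$\sum_{x_j\in B(x,r)}q(x_j)^2\asymp(r/h)^\alpha\sup_{B(x,r)}q^2,\qquad\Lambda h\le r\le1.\tag{A.1}$$

**Neighborhoods.** When $|y_i-y_j|$ is small, Condition 2.1 gives $|y_i-y_j|\le|x_i-x_j|\le2|y_i-y_j|$. By the count above, if $k$ is large, $P_i$ includes all sample points within $(\Lambda+3)h$ of $x_i$. It includes none beyond a constant multiple $\tau\ge(\Lambda+3)h$ of $h$. The count also bounds the number of neighborhoods containing a given point. For $i\sim j$, the set $P_i\cap P_j$ includes the sample in $B(x_i,\Lambda h)$, so (A.1) gives (2.2). ∎

**Paths.** We record one more fact. The sample points within $h$ of a connected subset of $K$ form a connected graph under $\sim$. By Condition 2.3(ii), the whole graph is connected, and two sample points at distance $O(\tau)$ are joined by a path of bounded length. It follows that
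$$E_1(u)\asymp\sum_{i\sim j}(u_i-u_j)^2.\tag{A.2}$$

### A.2 Proof of Theorem 3.1

Fix $i$, and write $J=J_{x_i}$, $N=I-JJ^T$ and $H=H_{x_i}$. Differentiating $J_x^TJ_x=I$ and using the symmetry of $H_x$ gives $J_x^TH_x=0$. Thus $J^TH_x=(J-J_x)^TH_x$, and Taylor's formula gives
$$|J^T(f(x)-y_i)-(x-x_i)|\le\kappa^2|x-x_i|^3,\qquad|N(f(x)-y_i)|\le\kappa|x-x_i|^2.\tag{A.3}$$

**Proof of (3.1).** By (2.2) and (A.3), the centered data matrix of $P_i$ has $d$th singular value $\gtrsim\tau$. Each $b\in T_i$ is therefore a combination of its columns with coefficients $\lesssim|b|/\tau$. Hence, for a constant $C_0\ge1$ depending only on $K$ and $k$,
$$|Nb|\le C_0\kappa\tau|b|,\qquad b\in T_i.\tag{A.4}$$

Put $g=J^Tb$. By (A.3) and (A.4), the centered vectors $(b\cdot y_j)_{j\in P_i}$ and $(g\cdot x_j)_{j\in P_i}$ differ by $\lesssim\kappa^2\tau^3|g|$. The latter has norm $\asymp\tau|g|$. The projections onto these two $d$-dimensional spaces of centered vectors therefore differ by $\lesssim\kappa^2\tau^2$. So $|\tilde e_i-e_{2,i}|\lesssim\kappa^2\tau^2e_{1,i}$, which implies (3.1).

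**Proof of (3.2).** Given (3.1), it suffices to prove $\kappa^4\tau^4E_1\lesssim\tilde E$. Below, the terms $O(\cdot)$ and $o(\cdot)$ may depend on $f$, but are uniform in $i$ and $u$.

Let $c_j+b_j\cdot y$, with $b_j\in T_j$, be the least squares fit to $u$ on $P_j$. Using the frame at the fixed point $x_i$, put
$$g_j=J^Tb_j,\qquad\eta_j=Nb_j,\qquad g=g_i.$$
For $|x_j-x_i|=O(\tau)$ we have $NJ_{x_j}=H[x_j-x_i,\cdot]+o(\tau)$. Applying (A.4) at $x_j$ then gives
$$|\eta_j-H[x_j-x_i,g_j]|\le2C_0\kappa\tau|g_j|.\tag{A.5}$$

Suppose $g\ne0$. By full curvature, some scalar component of the linear map $v\mapsto H[v,g]$ has norm at least $\theta\kappa|g|$. Apply Condition 2.3(iii) to this component, at a radius that is a large constant multiple of $\tau$. We obtain a sample point $x_l$ such that $v=x_l-x_i$ satisfies
$$|v|\lesssim\tau,\qquad|H[v,g]|\ge10C_0\kappa\tau|g|.\tag{A.6}$$
Join $i$ to $l$ by a path of bounded length. Let $e$ be the sum of the $\tilde e_j$ along it, and $\bar g$ the maximum of the $|g_j|$. We claim that
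$$\kappa^2\tau^3|g|\lesssim e.\tag{A.7}$$

For consecutive $j,j'$ on the path, the two fits differ by at most $e$ in norm on $P_j\cap P_{j'}$. Their difference there equals the quadratic polynomial
$$c+(g_j-g_{j'})\cdot(x-x_i)+\tfrac12(\eta_j-\eta_{j'})\cdot H[x-x_i,x-x_i],$$
up to an error $O(\tau^3)|g_j-g_{j'}|+o(\tau^3)\bar g$. Here we used (A.3), the continuity of the Hessian, and $|\eta_j|=O(\tau)|g_j|$. Apply (2.2), absorb the first error term, and sum along the path. For every $j$ on the path,
$$\tau|g_j-g|+\tau^2\|(\eta_j-\eta_i)\cdot H\|\lesssim e+o(\tau^3)\bar g.\tag{A.8}$$

If $e>\kappa^2\tau^3|g|$, then (A.7) holds. Otherwise, (A.8) gives $g_j=g+o(|g|)$ along the path. By (A.5) and (A.6),
$$|\eta_l-\eta_i-H[v,g]|\le5C_0\kappa\tau|g|\le\tfrac12|H[v,g]|.$$
Consequently,
$$\kappa^2\tau^2|g|^2\lesssim(\eta_l-\eta_i)\cdot H[v,g]\lesssim\tau^{-1}\big(e+o(\tau^3)|g|\big)|g|,$$
where the second inequality uses (A.8). This proves (A.7).

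Finally, $e_{1,i}\lesssim\tilde e_i+\tau|g|$. So, whether or not $g=0$,
$$\kappa^2\tau^2e_{1,i}\lesssim\sum_{|x_j-x_i|\le C\tau}\tilde e_j.$$
Squaring and summing over $i$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

By (A.1) with $r=1$, every affine function $a$ satisfies $E_1(a)\lesssim\tau^2\|a\|^2$.

**Lemma A.1** *Suppose that*
$$\|v\|^2+\tau^{-2}E_1(v)\le\Gamma^2E_2(v)\tag{A.9}$$
*for every $v$ orthogonal to the affine functions. Then $\|\sin(\mathcal R(\tilde X),\mathcal R(X))\|_2\lesssim\kappa^2\tau^3\Gamma$.*

*Proof.* By (3.1), $\tilde E(a)\lesssim\kappa^4\tau^6\|a\|^2$ on the $(d+1)$-dimensional space of affine functions. By the minimax principle, every unit $u\in\mathcal R(\tilde X)$ has $\tilde E(u)\lesssim\kappa^4\tau^6$. Decompose $u=a+v$ orthogonally, with $a$ affine. Then (3.1) and (A.9) give
$$E_2(v)^{1/2}\lesssim\kappa^2\tau^3\big(1+\Gamma E_2(v)^{1/2}\big).$$
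If $\kappa^2\tau^3\Gamma$ is below a small constant, the last term can be absorbed, and $\|v\|\lesssim\kappa^2\tau^3\Gamma$. Otherwise the conclusion is trivial. ∎

Let $v$ be orthogonal to the affine functions, and let $A_i$ be its affine fit on $P_i$. Place the origin in $K$, and let $|A|$ denote the norm of the coefficients of $A$. By (2.2),
$$|A_i-A_j|\lesssim\tau^{-1}(e_{2,i}+e_{2,j})\quad\text{for }i\sim j.$$
Let $\bar A$ be the average of the $A_i$. Applying (A.2) to each coefficient gives
$$\sum_i|A_i-\bar A|^2\lesssim\frac{E_2(v)}{\tau^2\lambda_{\min}}.$$

On $P_i$, write $v-\bar A=(v-A_i)+(A_i-\bar A)$. Since $\lambda_{\min}\lesssim1$, the same bound follows for $\|v-\bar A\|^2+\tau^{-2}E_1(v-\bar A)$. We also have $\|v-\bar A\|^2=\|v\|^2+\|\bar A\|^2$ and $E_1(\bar A)\lesssim\tau^2\|\bar A\|^2$. Hence (A.9) holds with $\Gamma^2\asymp(\tau^2\lambda_{\min})^{-1}$. This proves the lower bound on $\ell_{\min}$ and the first error bound.

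The function $q=|x|^2$ has $E_2(q)\lesssim n\tau^4$. By (A.1), its distance from the affine functions is $\gtrsim\sqrt n$. Thus $\ell_{\min}\lesssim\tau^4$.

Let $\Delta$ be the diameter of the graph. For $u\perp\mathbf 1$,
$$\|u\|^2\le n\max_{i,j}(u_i-u_j)^2\lesssim n\Delta E_1(u).$$
So $\lambda_{\min}\gtrsim1/(n\Delta)$. We always have $\Delta\le n\asymp\tau^{-\alpha}$. Under the length assumption, $\Delta\lesssim1/\tau$. ∎

### A.4 Proof of Theorem 3.4

The square root of $E_m^r$ is a seminorm, and $E_m^r(u)\lesssim\|u\|^2$. The form $E_m^1$ is comparable to the squared distance from the polynomials of degree less than $m$.

**Step 1: smoothing.** Take the vectors of Condition 3.3(b), and define the linear map
$$S_{m,r}u=\sum_a\bar u_a\chi_a,$$
where $\bar u_a$ is the mean of $u$ over $B(z_a,r)$. For a large constant $C$ and $m'=1,2$, we claim that
$$\|u-S_{m,r}u\|^2\lesssim E_1^{Cr}(u),\qquad E_{m'}(S_{m,r}u)\lesssim\frac{\max_aE_{m'}(\chi_a)}{n_r}\,E_1^{Cr}(u).\tag{A.10}$$

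Let $c_i$ be the mean of $u$ on $B(x_i,Cr)$, and $V_i$ the sum of squared deviations there. On $B(x_i,2r)$,
$$S_{m,r}u-c_i=\sum_a(\bar u_a-c_i)\chi_a.$$
Only a bounded number of terms contribute, and each has $(\bar u_a-c_i)^2\lesssim V_i/n_r$. The points of $B(x_i,r)$ therefore contribute $\lesssim V_i$ to the first left side in (A.10), and $\lesssim V_in_r^{-1}\max_aE_{m'}(\chi_a)$ to the second. Summing over $i$ and dividing by $n_r$ proves the claim.

**Step 2: the gaps.** Condition 3.3(a) with $r=1$ gives $\lambda_{\min}\gtrsim\tau^w$ and $\ell_{\min}\gtrsim\tau^\beta$. For the reverse bounds, take $q=|x|^2$, which has $E_1^{Cs}(q)\lesssim s^2n$. If $s$ is a small constant, (A.10) shows that $S_{m,s}q$ is at distance $\gtrsim\sqrt n$ from the affine functions, and that $E_m(S_{m,s}q)\lesssim\tau^{\beta_m}n$. Theorem 3.2 now gives $4\le\beta\le w+2$.

**Step 3: slopes at different scales.** Let $G_r$ list the gradients of the affine fits to $u$ on the $n$ balls $B(x_i,r)$. By (A.1) and the Pythagorean theorem,
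$$E_1^r(u)\asymp E_2^r(u)+r^2\|G_r\|^2.$$
For $\tau\le t\le t'\le\min(2t,1)$, (A.1) also gives
$$\|G_t-G_{t'}\|^2\lesssim t^{-2}E_2^{t'}(u)\lesssim t^{-2}(t/\tau)^\beta E_2(u).$$
Since $\beta>2$, summing the square roots over dyadic scales gives $\|G_\tau-G_r\|^2\lesssim r^{-2}(r/\tau)^\beta E_2(u)$. Also $E_1^\tau\asymp E_1$, by Lemma 2.5 and Condition 3.3(a). We obtain
$$E_1^r(u)\lesssim(r/\tau)^\beta E_2(u)+(r/\tau)^2E_1(u),\tag{A.11}$$
$$E_1(u)\lesssim(r/\tau)^{\beta-2}E_2(u)+(\tau/r)^2\|u\|^2.\tag{A.12}$$

By Step 2 and (A.12) with $r=1$, inequality (A.9) holds with $\Gamma^2\asymp\tau^{-\beta}$. Lemma A.1 proves part (a).

**Step 4: vectors of low energy.** Now let $f$ be fully curved. The definition of $\rho$ means that $(\tau/\rho)^{\beta-2}=\kappa^4\tau^4$. In particular $\rho\ge\tau$ for small $h$, and (3.2) becomes
$$\tilde E\asymp E_2+(\tau/\rho)^{\beta-2}E_1.\tag{A.13}$$
By (A.12), the vectors $\chi_a$ for $m=2$ and $r=\rho$ satisfy $E_1(\chi_a)\lesssim(\tau/\rho)^2n_\rho$. Thus (A.10) gives
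$$\tilde E(S_{2,\rho}u)\lesssim(\tau/\rho)^\beta E_1^{C\rho}(u).$$

Let $A$ be affine, and put $A'=S_{1,s}A$ with $s$ a small constant. Then $\|A'-A\|\le\|A\|/4$ and $E_1(A')\lesssim\tau^w\|A\|^2$. Condition 3.3(a) gives $E_1^{C\rho}(A')\lesssim\rho^w\|A\|^2$. If $\rho$ is small enough, $A''=S_{2,\rho}A'$ satisfies
$$\|A''-A\|\le\|A\|/2,\qquad\tilde E(A'')\lesssim(\tau/\rho)^\beta\rho^w\|A\|^2.$$
The vectors $A''$ form a space of dimension $d+1$. So the $d+1$ smallest eigenvalues of $\tilde M$ are
$$\lesssim(\tau/\rho)^\beta\rho^w=\kappa^4\tau^6\rho^{w-2}.\tag{A.14}$$

**Step 5: the output.** For any $u$, put $\delta^2=(\rho/\tau)^\beta\tilde E(u)$ and $u'=S_{1,\rho}u$. By (A.11) and (A.13), $E_1^{C\rho}(u)\lesssim\delta^2$. Then (A.10) gives
$$\|u-u'\|\lesssim\delta,\qquad E_1(u')\lesssim(\tau/\rho)^w\delta^2.$$
Applying Condition 3.3(a) to $u'$, we get
$$E_1^s(u)\lesssim(s/\rho)^w\delta^2,\qquad\rho\le s\le1.\tag{A.15}$$

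Let $u$ be a unit vector in $\mathcal R(\tilde X)$. By (A.14), $\delta^2\lesssim\rho^w$, which proves (3.3). Since $u\perp\mathbf 1$, (A.15) with $s=1$ gives $\delta^2\gtrsim\rho^w$. This proves the eigenvalue estimate.

Every unit vector $A\in\mathcal R(X)$ has $E_1^s(A)\asymp s^2$ by (A.1), whereas $E_1^s(u)\lesssim s^w$. Therefore
$$\|u-A\|\gtrsim E_1^s(A)^{1/2}-E_1^s(u)^{1/2}\ge cs-Cs^{w/2}.\tag{A.16}$$
If $\beta<6$, then $\rho\to\infty$ as $h\to0$, so the hypothesis of (b) does not arise. We may thus assume $\beta\ge6$, and then $w\ge4$. A small constant $s$ makes the right side of (A.16) a positive constant. This proves (b) once $\rho\le s$.

If $\beta>6$, then $\rho\to0$ for every fully curved $f$. If $\beta=6$, then $\rho=1/\kappa$, and (2.1) with large $\nu$ gives inconsistency. ∎

### A.5 Proof of Theorem 4.1

Let $d_K(x,z)$ be the $\gamma$-dimensional measure of $[x,z]$. This makes $K$ a metric tree, with $d_K(x,z)\asymp|x-z|^\gamma$. Lengths below refer to $d_K$. Put $\beta_m=\alpha+\gamma+2m-2$.

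**Part (a).** Let $x_j\in B(x_i,r)$. Following $[x_i,x_j]$ gives a simple path in the graph with $\lesssim(r/\tau)^\gamma$ edges, contained in $B(x_i,Cr)$. Let $A_l$ be the fit to $u$ of degree less than $m$ on $P_l$. For $l\sim l'$ on the path, (2.2) gives
$$|A_l-A_{l'}|\lesssim(r/\tau)^{m-1}(e_{m,l}+e_{m,l'})\quad\text{on }B(x_i,Cr).$$
By the Cauchy–Schwarz inequality,
$$(u_j-A_i(x_j))^2\lesssim(r/\tau)^{\beta_m-\alpha}\sum_{x_l\in B(x_i,Cr)}e_{m,l}^2.\tag{A.17}$$
Summing over $j$ and $i$, and dividing by $n_r$, proves (a).

**Part (b).** Let $Z$ be a maximal $r$-separated subset of $K$, and $T$ the finite subtree that it spans. Let $\pi:K\to T$ be the nearest-point map for $d_K$. Then $|x-\pi x|\lesssim r$. If $\pi x\ne\pi x'$, the arc $[x,x']$ contains $[\pi x,\pi x']$.

An arc of $T$ of length $r^\gamma$ has at most a constant number $b_0$ of interior branch points. To see this, leave the arc at each branch point and travel in $T$ for length $r^\gamma$, stopping earlier if a leaf is reached. The leaves belong to $Z$. The resulting points are therefore $\gtrsim r$ apart, and they lie in a ball of radius $\lesssim r$.

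Put $l_0=r^\gamma/(b_0+1)$. The branch points divide $T$ into edges. Subdivide each edge of length at least $l_0$ into arcs of length between $l_0$ and $2l_0$, called *bridges*. Removing the interiors of the bridges leaves components, called *clusters*. By the choice of $l_0$, each cluster has $d_K$-diameter at most $r^\gamma$. The midpoints of the bridges are $\gtrsim r$ apart. Hence any ball of radius $r$ meets a bounded number of bridges and clusters.

Parametrize a bridge by length as $z(t)$, $0\le t\le l$, and let $\bar z$ be its mean. Define polynomials $F_t$ by
$$F_t=\frac tl\quad(m=1),\qquad F_t(x)=\frac{\int_0^t(z(s)-\bar z)\cdot(z(s)-x)\,ds}{\int_0^l|z(s)-\bar z|^2\,ds}\quad(m=2).$$
In both cases $F_0=0$ and $F_l=1$ identically. The last denominator is $\asymp r^{\gamma+2}$, since $|z(s)-z(s')|\asymp|s-s'|^{1/\gamma}$.

For each cluster $a$, assign a polynomial $F^a_z$ to every $z\in T$. It is 1 on the cluster. On an adjacent bridge it is $F_t$ or $1-F_t$, whichever equals 1 at the cluster. It is 0 elsewhere. Set
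$$\chi_a(x_j)=F^a_{\pi x_j}(x_j).$$
These vectors are bounded, sum to $\mathbf 1$, and have the required supports.

On $P_i$, compare $\chi_a$ with the single polynomial $F^a_{\pi x_i}$. They can differ at $x_j$ only if $[x_i,x_j]$ runs along a bridge adjacent to $a$. That arc has length $\lesssim\tau^\gamma$ and stays within Euclidean distance $\lesssim\tau$ of $x_j$. The difference is therefore $\lesssim(\tau/r)^{\gamma+m-1}$. Only $\lesssim(r/\tau)^\gamma$ neighborhoods come this close to the adjacent bridges. Hence
$$E_m(\chi_a)\lesssim(\tau/r)^{\gamma+2m-2}=(\tau/r)^{\beta_m}n_r.\qquad∎$$

### A.6 Proof of Theorem 4.3

Rescale the gasket so that its corners are $\omega^p\in\mathbb C$, where $\omega=e^{2\pi\mathrm i/3}$ and $p=0,1,2$. It has $3^l$ triangular cells of level $l$, and $\alpha=\log_23$.

Let $Q$ be a nonnegative quadratic form on triples of polynomials of degree less than $m$, vanishing exactly when the three are equal. Given one such polynomial at each vertex of level $l$, pull the three polynomials of each cell back to the original triangle. Let $\mathcal E_l$ be the sum of $Q$ over the cells. We seek $Q$ and $\Theta>4^{m-1}$ such that
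$$\min\mathcal E_1=\Theta^{-1}Q,\tag{A.18}$$
where the minimum is over the polynomials at the three inner vertices. For $m=1$, the sum of squared differences has this property with $\Theta=5/3$ (Kigami, 2001).

**Step 1: (A.18) implies Condition 3.3 with $2^{\beta_m}=3\Theta$.** By iteration, the minimum of $\mathcal E_l$ with prescribed data at level $j$ is $\Theta^{j-l}\mathcal E_j$, and this holds cell by cell.

Fix a cell of level $j_0$, and let $\mathcal E$ be its contribution to $\mathcal E_l$. The corner polynomials of any subcell of level $j$ differ on that subcell by $\lesssim(\Theta^{l-j}\mathcal E)^{1/2}$. On the whole cell, the bound grows by a factor $\lesssim2^{(m-1)(j-j_0)}$. Sum over a nested sequence of subcells, using $\Theta>4^{m-1}$. All the polynomials in the cell then agree, on and near it, to within
$$C(\Theta^{l-j_0}\mathcal E)^{1/2}.\tag{A.19}$$

Choose $l$ so that its cells have diameter between $h/2$ and $h$, and choose $j_0\le l$ with $2^{-j_0}\asymp r$. Then $\Theta^{l-j_0}\asymp(r/\tau)^{\beta_m-\alpha}$.

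For (a), give each vertex the fit $A_i$ of a nearest sample point. By (2.2), the contribution of any cell to $\mathcal E_l$ is $\lesssim$ the sum of $e_{m,i}^2$ over the sample points near it. A ball of radius $r$ in $K$ is covered by a connected union of a bounded number of cells of level $j_0$. So (A.19) gives (A.17), and (a) follows.

For (b), prescribe the polynomial 1 at one vertex $a$ of level $j_0$, and 0 at the others. Extend to level $l$ by minimizing $\mathcal E_l$. These extensions sum to 1, vanish off the cells adjacent to $a$, and have $\mathcal E_l\lesssim\Theta^{j_0-l}$. They are bounded near those cells by (A.19). Define $\chi_a(x_j)$ by evaluating at $x_j$ the polynomial of a nearest vertex. The vertices used in one neighborhood are linked by a bounded number of cells of level $l$. Hence $E_m(\chi_a)\lesssim\mathcal E_l$, as required.

**Step 2: the dual problem for $m=2$.** A linear functional on triples $(A_0,A_1,A_2)$ of affine functions has the form
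$$\sum_p\big(\phi_pA_p(\omega^p)+z_p\cdot\nabla A_p\big),\qquad\phi_p\in\mathbb R,\quad z_p=\xi+\eta\omega^p+\zeta\omega^{-p},$$
with $\xi,\eta,\zeta\in\mathbb C$. It vanishes on equal triples exactly when $\phi_p=-2\operatorname{Re}(\xi\omega^{-p})$. We specify $Q$ through its dual form on these functionals:
$$R(\xi,\eta,\zeta)=a(\operatorname{Re}\eta)^2+b(\operatorname{Im}\eta)^2+c|\xi|^2+2e\operatorname{Re}(\xi\zeta)+|\zeta|^2.$$

By duality for quadratic forms, the dual of $\min\mathcal E_1$ is the minimum of $4\sum_pR(\xi_p,\eta_p,\zeta_p)$ over functionals on the three subcells that add up to the given one. The factor 4 arises because pulling back halves gradients.

The gradient coefficients must equal $z_p$ at the outer vertices and cancel at the inner ones. This leaves three complex parameters. As substitution confirms, the solutions are
$$\begin{aligned}3\xi_p&=\xi+\omega^ps_1+\omega^{-p}s_2,\\3\eta_p&=\omega^{-p}s+(2\eta-s_1)+\omega^p\zeta,\\3\zeta_p&=\omega^p(2\xi-s)+\omega^{-p}\eta+(2\zeta-s_2).\end{aligned}$$
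The value coefficients cancel at the inner vertices when $\operatorname{Re}(\xi_p\omega^{-q}+\xi_q\omega^{-p})=0$ for $p\ne q$. This means that $s_2=\bar\xi/2$ and $s_1=\mathrm iy$ with $y$ real. The outer value coefficients then match automatically, because the sum vanishes when all the polynomials are equal. We find
$$\begin{aligned}3\sum_pR(\xi_p,\eta_p,\zeta_p)={}&a\big[4(\operatorname{Re}\eta)^2+\tfrac12|s+\bar\zeta|^2\big]+b\big[(2\operatorname{Im}\eta-y)^2+\tfrac12|s-\bar\zeta|^2\big]\\&+c\big[\tfrac54|\xi|^2+y^2\big]+e\big[4\operatorname{Re}(\xi\zeta)+|\xi|^2-\operatorname{Re}(\bar\xi s)-2y\operatorname{Im}\eta\big]\\&+|2\xi-s|^2+|\eta|^2+|2\zeta-\bar\xi/2|^2.\end{aligned}$$

**Step 3: solving for $R$.** Put $W=1+(a+b)/2$. The minimum over $s$ and $y$ equals $(4+t)R$ exactly when
$$ta=1,\qquad t=W-1-\frac{(a-b)^2}{4W},\qquad(4+2t)e=-2+\frac{(a-b)(e+4)}{2W},$$
$$(11+4t)c=4e+17-\frac{(e+4)^2}{W},\qquad1-tb=\frac{(2b+e)^2}{b+c}.$$
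The first three equations are solved by
$$a=\frac1t,\qquad b=\frac{2t-1}{2-t},\qquad e=\frac{2(1-2t)}{3(1+t)},$$
for which $W=(1+t)/(t(2-t))$ and $a-b=2W(1-t)$. The fourth equation defines $c$.

In the fifth equation, the left side minus the right side is $0.049\ldots$ at $t=0.80$ and $-0.013\ldots$ at $t=0.81$. It therefore has a solution between these values, and clearing denominators gives (4.1). On this interval $a,b>0$, $c>1/2$ and $|e|<1/4$, so $R$ is positive definite.

Thus (A.18) holds with $\Theta=\frac43(4+t)>4$, and Step 1 gives $2^\beta=4(4+t)$. The root in the interval is unique, since $\ell_{\min}\asymp\tau^\beta$ determines $\beta$. ∎
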